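\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}

\title{Universal Starting Spaces for Stably Invertible\\ Maps between Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which starting spaces can be mapped, stably in both directions, onto every data manifold of the same dimension? In dimensions $n\ge3$, exactly the non-amenable ones can. Stability here means bounded length distortion (BLD): the derivative and its inverse are bounded, but the map may branch. We prove that an oriented $n$-manifold of bounded geometry has uniformly BLD maps onto all closed oriented $n$-manifolds of bounded geometry if and only if its Cheeger constant is positive. It then maps onto all the noncompact ones as well. The distortion depends only on the dimension and the Cheeger constant, and not on the size or topology of either manifold. The proof combines a surgery on branched covers with a strengthening of Whyte's geometric solution of the von Neumann problem: every non-amenable graph of bounded degree carries a translation-like action of a free group together with an equivariant Lipschitz map onto that group. As applications, any two non-amenable oriented $n$-manifolds of bounded geometry are BLD branched covers of each other, and extension-projection networks on hyperbolic space reach every closed target with stability constants that depend on the dimension alone.
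\end{abstract}

\section{Introduction}

A generative model describes data on a manifold $\cM$ as the image of a starting space $\cZ$ under a learned map $f$. The starting space has to be fixed before $\cM$ is known. If $f$ need only be continuous and onto, this choice hardly matters. It becomes decisive when $f$ must be stable in both directions, so that nearby inputs give nearby outputs and every small change of the output can be achieved by a comparably small change of the input.

A stable bijection forces $\cZ$ and $\cM$ to be homeomorphic. Puthawala, Lassas, Dokmani\'c, Pankka and de Hoop \cite{source} relaxed this by giving up injectivity. They showed that networks containing a coordinate projection approximate covering maps, and they asked which starting spaces leave the most freedom for the target \cite[Section 3.2]{source}. They observed that one surface of genus $k!+1$ covers the oriented surfaces of genus $2,\dots,k+1$. They also pointed to quotients by non-free group actions, where the map branches, as a case that their theory leaves out.

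These two issues are linked. Without branching, no starting space serves both the sphere and the torus. With branching, we show that the question has a complete answer in every dimension $n\ge3$. Apart from orientability, the answer involves no topology. All that matters is whether $\cZ$ satisfies a linear isoperimetric inequality.

\subsection{Network Description}

The extension-projection networks of \cite{source} have the form $T\circ p\circ E$, with $E$ injective, $p$ a coordinate projection and $T$ bijective. We need only the simplest ones,
\begin{equation}\label{eq:network}
E(x)=(\Phi(x),x)\in\R^m\times\R^n,\qquad p(y,x)=y,\qquad T=\mathrm{id},
\end{equation}
where $\Phi\colon\R^n\to\R^m$ is a $\tanh$ network with one hidden layer. Thus $E$ is zero padding followed by one additive coupling layer \cite{nice}. Approximating a given stable map by such networks is routine. The difficulty lies in deciding whether a stable map exists.

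\subsection{Comparison to Prior Work}

The problem touches generative modeling, branched covers and coarse geometry. We take these in turn.

\subsubsection{Starting Spaces in Generative Models}

When prior and target have topologically different supports, the bilipschitz constants of an approximating normalizing flow must diverge \cite{cornish}. The covering maps of \cite{source} remove this obstruction only for targets that have the same universal cover as the starting space. Hyperbolic latent spaces have been proposed for hierarchical data \cite{mathieu}. Our results give a different reason to use them, and identify the property that is responsible.

\subsubsection{Branched Covers and Quasiregular Maps}

Alexander \cite{alexander} showed that every closed oriented piecewise linear (PL) manifold is a branched cover of the sphere, so there is a universal \emph{target}. Much of the work on \emph{sources} gives obstructions. If a closed manifold is a quasiregular, and in particular a BLD, image of $\R^n$, then its real cohomology embeds in the exterior algebra of $\R^n$ \cite{hp}; see also \cite{bh,prywes}. In the positive direction, every closed oriented $3$-manifold is a quotient of $\Hy^3$ by a discrete group \cite{hlmw}, which gives a BLD map with a constant depending on the target. Gaifullin \cite{gaifullin} found closed manifolds in all dimensions whose finite covers map with nonzero degree onto every closed oriented manifold. These results concern special sources with large symmetry groups. We know of no earlier result for general sources.

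The constructions closest to our Lemma \ref{lem:close} are the deformation and extension theorems for branched covers of Edmonds \cite{edmonds} and Berstein and Edmonds \cite{be} in dimension three, and of Pankka and Wu \cite{pw} for spheres with holes in all dimensions $n\ge3$. Those theorems concern compact manifolds, and we do not use them. We do borrow three classical ideas: Alexander's replacement of a reversed simplex by its complement, Stallings' folding of graphs \cite{stallings}, and Montesinos' surgery along a circle that double covers an arc \cite{montesinos}.

\subsubsection{Trees in Non-Amenable Graphs}

Whyte \cite{whyte} proved that a graph of bounded degree is non-amenable exactly when the free group $F_2$ acts freely on its vertices with bounded displacement. The orbits may be distorted. Benjamini and Schramm \cite{bs} found a bilipschitz copy of the binary tree in every such graph. Kun \cite{kun} constructed forests of Whyte's kind by using the Lov\'asz local lemma to exclude cycles, and our Lemma \ref{lem:arcs} adapts his method. All of these results map trees \emph{into} the graph. We need a compatible Lipschitz map from the graph \emph{onto} a tree, and we obtain it from the packing theorem for odd cuts \cite{ej,lovasz,seymour}. The use of non-amenability to cancel infinitely many local obstructions goes back to Block and Weinberger \cite{bw}.

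\subsection{Our Contribution}

Our main result, Theorem \ref{thm:main}, characterizes the universal starting spaces in dimensions $n\ge3$ as those with positive Cheeger constant. Necessity is a standard application of Stokes' theorem. Sufficiency is the substance of the paper, and it has three parts. First, every target is a branched image of a tree of spheres (Lemma \ref{lem:tree}). Second, a non-amenable manifold maps onto any tree of spheres once small holes are cut in it, and these holes come in nearby opposite pairs (Lemma \ref{lem:open}). This rests on a statement about graphs, Theorem \ref{thm:graph}, which is of independent interest. Third, opposite holes can be closed in pairs without changing the manifold (Lemma \ref{lem:close}).

\section{Theoretical development}

Manifolds are connected, and have no boundary unless we say otherwise. A Riemannian manifold has \emph{bounded geometry} if it is complete, its sectional curvatures lie in $[-1,1]$, and its injectivity radius is at least $1$. For closed manifolds and their covers this only fixes the scale. Appendix \ref{app:terms} collects further terms and the results that we quote.

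\subsection{Stable maps and universal starting spaces}

Bistability in \cite{source} asks for a bound on the derivative and a bound on its inverse. We keep both bounds and require them almost everywhere. This gives a class of maps introduced by Martio and V\"ais\"al\"a \cite{mv}.

\begin{definition}[Bounded Length Distortion]\label{def:bld}
A map $f\colon\cZ\to\cM$ between oriented Riemannian $n$-manifolds is \emph{$L$-BLD} if it is locally Lipschitz and, almost everywhere,
\[
\|df\|\le L,\qquad \|(df)^{-1}\|\le L,\qquad \det df>0 .
\]
\end{definition}

By \cite{mv}, such a map is open and discrete, has positive local degrees, and changes the length of every path by a factor of at most $L$. Compositions of BLD maps are BLD. If $\cZ$ is complete, then rectifiable paths can be lifted. So for all $x\in\cZ$ and $y\in\cM$ there is an $x'\in\cZ$ with
\begin{equation}\label{eq:lift}
f(x')=y\qquad\text{and}\qquad d_{\cZ}(x,x')\le L\,d_{\cM}(f(x),y).
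\end{equation}
In particular $f$ is onto, and it is stably invertible at \emph{every} point. The basic example that is not a local homeomorphism is the winding map $(r,\theta,w)\mapsto(r,k\theta,w)$ in cylindrical coordinates, which is the quotient by a non-free cyclic action.

\begin{definition}[Universal Starting Space]
An oriented $n$-manifold $\cZ$ of bounded geometry is \emph{universal} if there is an $L$ such that $\cZ$ has an $L$-BLD map onto every closed oriented $n$-manifold of bounded geometry.
\end{definition}

Nonorientable targets are then reached through their orientation covers, with the same length bounds.

\begin{example}[Spaces That Are Not Universal]
An unbranched BLD map from a complete manifold is a covering, and $S^n$ and the $n$-torus have no common cover for $n\ge2$. So branching is unavoidable. No closed manifold is universal, since a map of nonzero degree cannot increase Betti numbers. Euclidean space is not universal, by \cite{bh}.
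\end{example}

The \emph{Cheeger constant} of $\cZ$ is $h(\cZ)=\inf_\Omega \area(\partial\Omega)/\vol(\Omega)$, where $\Omega$ ranges over the nonempty relatively compact open sets with smooth boundary. We call $\cZ$ \emph{non-amenable} if $h(\cZ)>0$.

\begin{theorem}[Characterization of Universal Starting Spaces]\label{thm:main}
Let $n\ge3$ and let $\cZ$ be an oriented $n$-manifold of bounded geometry. The following are equivalent.
\begin{enumerate}
\item[(a)] $\cZ$ is universal.
\item[(b)] $h(\cZ)>0$.
\item[(c)] For some $L$, there is an $L$-BLD map from $\cZ$ onto every oriented $n$-manifold of bounded geometry, compact or not.
\item[(d)] For some $L$, there is an $L$-BLD map from $\cZ$ onto $\Hy^n$.
\end{enumerate}
In (c) one may take $L$ to depend only on $n$ and a positive lower bound for $h(\cZ)$. Conversely, every $L$ that works in (a), (c) or (d) satisfies $h(\cZ)\ge(n-1)L^{1-2n}$.
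\end{theorem}

Appendix \ref{app:main} deduces Theorem \ref{thm:main} from the results in the rest of this section.

\subsection{Equivariant maps from non-amenable graphs}

A graph has \emph{expansion} $\eta$ if every finite set $A$ of vertices has at least $\eta|A|$ neighbors outside $A$.

\begin{theorem}[Equivariant Lipschitz Maps]\label{thm:graph}
Let $G$ be a connected graph with vertex set $V$, degrees at most $\Delta$ and expansion $\eta>0$. Let $\Gamma$ be a finitely generated group with a left-invariant word metric, and let $a_1,\dots,a_k\in\Gamma$ have length at most $1$, with repetitions allowed. Then there are a $2$-Lipschitz map $c\colon V\to\Gamma$ and injections $\phi_1,\dots,\phi_k\colon V\to V$ with disjoint images such that, for all $x$ and $i$,
\[
c(\phi_i(x))=c(x)\,a_i,\qquad d_G(x,\phi_i(x))\le R:=\left\lceil\frac{2\log(54k\Delta)}{\log(1+\eta)}\right\rceil .
\]
\end{theorem}

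The proof is in Appendix \ref{app:graph}. We will take $\Gamma$ to be a group whose Cayley graph is a tree. The map $c$ then tells each part of the starting space where to go. Compositions of the $\phi_i$ give every vertex as many nearby partners as we like, with prescribed values of $c$, and no partner is used twice.

\subsection{Trees of spheres}

A \emph{colored manifold} is an oriented triangulated PL $n$-manifold, possibly with boundary, whose vertices are colored by $0,\dots,n$ so that every $n$-simplex has all the colors. Barycentric subdivisions are examples. We call the $n$-simplices \emph{chambers} and the $(n-1)$-simplices \emph{facets}. The \emph{degree} of a triangulation is the largest number of chambers at a vertex. A \emph{colored map} is a simplicial map that preserves colors. A PL map is \emph{positive} if it is injective and orientation preserving on each chamber of some triangulation.

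\begin{definition}[Tree of Spheres]
A \emph{tree of spheres of size at most $D$} is a colored manifold $Y$ without boundary that is a union of subcomplexes $P_v$, indexed by the vertices of a tree without leaves, with the following properties. Each \emph{piece} $P_v$ has at most $D$ chambers, and is a PL $n$-sphere with the interiors of finitely many disjoint PL balls removed. Adjacent pieces meet in one common boundary component, called a \emph{neck}. Other pairs of pieces are disjoint.
\end{definition}

\begin{lemma}[Trees of Spheres Reach Every Target]\label{lem:tree}
Let $K$ be an oriented triangulated PL $n$-manifold of degree at most $D$. There are a tree of spheres $Y$, of size bounded in terms of $n$ and $D$, and a positive colored map from $Y$ to the barycentric subdivision of $K$.
\end{lemma}

The construction, which is explicit, appears in Appendix \ref{app:tree}.

\subsection{Opening and closing holes}

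It remains to map a non-amenable manifold onto a tree of spheres. We first allow the map to be undefined on a family of small balls.

\begin{definition}[Perforated Cover]\label{def:perf}
A \emph{perforated cover} of a tree of spheres $Y$ is a positive colored map $f\colon N\to Y$ from a connected colored manifold with boundary, with the following property. Each component $\Sigma$ of $\partial N$ is mapped isomorphically onto a neck $P_w\cap P_u$, and all chambers that meet $\Sigma$ are mapped into the same one of these two pieces. If that piece is $P_w$, we call $\Sigma$ a \emph{hole of type} $(w,u)$. The types $(w,u)$ and $(u,w)$ are \emph{opposite}.

The cover is \emph{$\ell$-balanced} if its holes can be divided into pairs of opposite types so that any two chambers meeting the holes of a pair are joined by a chain of at most $\ell$ facet crossings in $N$.
\end{definition}

We write $\widehat N$ for the manifold obtained from $N$ by attaching a cone to each hole. Triangulated manifolds carry the length metric in which all simplices are regular with unit edges.

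\begin{lemma}[Opening Holes]\label{lem:open}
Let $n\ge3$. Let $Z$ be an oriented triangulated PL $n$-manifold of degree at most $D$ whose $1$-skeleton has expansion $\eta>0$, and let $Y$ be a tree of spheres of size at most $D$. There are a $\Lambda$-balanced perforated cover $N\to Y$, with $N$ of degree at most $\Lambda$, and an orientation preserving $\Lambda$-bilipschitz PL homeomorphism $Z\to\widehat N$. Here $\Lambda=\Lambda(n,D,\eta)$.
\end{lemma}

We prove this in Appendix \ref{app:open}. The next lemma does not use non-amenability.

\begin{lemma}[Closing Holes]\label{lem:close}
Let $n\ge3$. Let $N\to Y$ be an $\ell$-balanced perforated cover, where the degree of $N$ and the size of $Y$ are at most $D$. Then there is a positive PL map $\widehat N\to Y$ whose affine pieces are $\Lambda'$-bilipschitz, where $\Lambda'=\Lambda'(n,D,\ell)$.
\end{lemma}

The proof occupies Appendix \ref{app:close}. Gluing two opposite holes together closes them, but it adds a handle to the manifold. We remove the handle by a surgery along a loop whose image in $Y$ is a tree.

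\section{Applications and Implications}

We draw consequences for group actions, for the choice of a starting space, and for networks.

\subsection{Translation-Like Actions}

Theorem \ref{thm:graph} strengthens Whyte's theorem as follows.

\begin{corollary}[Free Actions with an Equivariant Projection]\label{cor:whyte}
A connected graph of bounded degree has positive expansion if and only if there are a right action of $F_2$ on its vertex set $V$, in which each generator has bounded displacement, and a Lipschitz map $c\colon V\to F_2$ with $c(x\cdot a)=c(x)a$ for all $x\in V$ and $a\in F_2$. The orbits of such an action are uniformly bilipschitz copies of $F_2$, and each is a Lipschitz retract of $V$.
\end{corollary}

See Appendix \ref{app:whyte} for the proof.

\subsection{Choice of Starting Space}

By Theorem \ref{thm:main}, $\Hy^n$ is universal for $n\ge3$. So are $\Hy^2\times\R^{n-2}$ and $\Hy^2\times S^{n-2}$, so two hyperbolic directions suffice. More generally, the theorem decides the existence of stable maps onto every non-amenable target.

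\begin{corollary}[Non-Amenable Targets]\label{cor:targets}
Let $n\ge3$ and let $\cZ$ and $\cM$ be oriented $n$-manifolds of bounded geometry.
\begin{enumerate}
\item If $h(\cM)>0$, then a BLD map $\cZ\to\cM$ exists if and only if $h(\cZ)>0$. In particular, any two non-amenable manifolds in this class are BLD images of each other.
\item If $\cM$ is closed, then its universal cover is a universal starting space if and only if $\pi_1(\cM)$ is non-amenable. In that case a simply connected $\cZ$ has a BLD map onto $\cM$ if and only if $h(\cZ)>0$.
\item If $h(\cZ)>0$, then there is a bounded nonconstant quasiregular map $\cZ\to\R^n$.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:targets}. The last statement is a quasiregular counterpart of the theorem of Lyons and Sullivan \cite{ls} on bounded harmonic functions on non-amenable covers. It needs no group action.

\subsection{Networks on Hyperbolic Space}

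Identify $\Hy^n$ with $\R^n$ by a global chart, and measure lengths and volumes of inputs hyperbolically. For a closed submanifold $\cM\subset\R^m$, let $\pi_{\cM}$ be the nearest point projection, which is smooth near $\cM$.

\begin{corollary}[Stability Independent of the Target]\label{cor:network}
For each $n\ge3$ there is an $L=L(n)$ with the following property. Let $\cM\subset\R^m$ be a closed oriented $n$-dimensional submanifold of bounded geometry, let $X\subset\Hy^n$ be compact, and let $\epsilon>0$. There is a network $F=T\circ p\circ E$ of the form \eqref{eq:network} such that, with $\bar F=\pi_{\cM}\circ F$:
\begin{enumerate}
\item on $X$, the map $F$ stays within $\epsilon$ of $\cM$ and $\|dF\|\le L$;
\item $\|(d\bar F)^{-1}\|\le L$ on $X$, outside a set of volume less than $\epsilon$;
\item for all $x\in X$ and $y\in\cM$ there is an $x'\in\Hy^n$ with $\bar F(x')=y$ and $d(x,x')\le L\,d_{\cM}(\bar F(x),y)+\epsilon$.
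\end{enumerate}
\end{corollary}

Appendix \ref{app:network} contains the proof. This is a statement about expressivity, and it makes no claim about network size or training.

\section{Conclusion}

Once branching is allowed, a single isoperimetric condition decides whether a starting space of dimension $n\ge3$ can be mapped stably onto every target. The stability constants do not deteriorate as the target becomes larger or topologically more complicated. Two questions remain. Our upper bound for $L$ comes from finiteness and compactness arguments and is not explicit. The proof also uses $n\ge3$, both to make the pieces of a tree of spheres simply connected and to put loops in general position. We do not know whether the theorem holds for surfaces.

\begin{thebibliography}{99}
\bibitem{alexander} J. W. Alexander. Note on Riemann spaces. \emph{Bull. Amer. Math. Soc.} 26, 1920.
\bibitem{bs} I. Benjamini and O. Schramm. Every graph with a positive Cheeger constant contains a tree with a positive Cheeger constant. \emph{Geom. Funct. Anal.} 7, 1997.
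\bibitem{be} I. Berstein and A. L. Edmonds. On the construction of branched coverings of low-dimensional manifolds. \emph{Trans. Amer. Math. Soc.} 247, 1979.
\bibitem{bw} J. Block and S. Weinberger. Aperiodic tilings, positive scalar curvature, and amenability of spaces. \emph{J. Amer. Math. Soc.} 5, 1992.
\bibitem{bh} M. Bonk and J. Heinonen. Quasiregular mappings and cohomology. \emph{Acta Math.} 186, 2001.
\bibitem{borel} A. Borel. Compact Clifford--Klein forms of symmetric spaces. \emph{Topology} 2, 1963.
\bibitem{bowditch} B. H. Bowditch. Bilipschitz triangulations of Riemannian manifolds. Preprint, University of Warwick.
\bibitem{brooks} R. Brooks. The fundamental group and the spectrum of the Laplacian. \emph{Comment. Math. Helv.} 56, 1981.
\bibitem{cornish} R. Cornish, A. Caterini, G. Deligiannidis, and A. Doucet. Relaxing bijectivity constraints with continuously indexed normalising flows. \emph{ICML}, 2020.
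\bibitem{nice} L. Dinh, D. Krueger, and Y. Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516.
\bibitem{edmonds} A. L. Edmonds. Deformation of maps to branched coverings in dimension three. \emph{Math. Ann.} 245, 1979.
\bibitem{ej} J. Edmonds and E. L. Johnson. Matching, Euler tours and the Chinese postman. \emph{Math. Programming} 5, 1973.
\bibitem{el} P. Erd\H{o}s and L. Lov\'asz. Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets}, 1975.
\bibitem{gaifullin} A. A. Gaifullin. Universal realisators for homology classes. \emph{Geom. Topol.} 17, 2013.
\bibitem{hp} S. Heikkil\"a and P. Pankka. De Rham algebras of closed quasiregularly elliptic manifolds are Euclidean. \emph{Ann. of Math.} 201, 2025.
\bibitem{hlmw} H. M. Hilden, M. T. Lozano, J. M. Montesinos, and W. C. Whitten. On universal groups and three-manifolds. \emph{Invent. Math.} 87, 1987.
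\bibitem{kun} G. Kun. Expanders have a spanning Lipschitz subgraph with large girth. arXiv:1303.4982.
\bibitem{lovasz} L. Lov\'asz. 2-matchings and 2-covers of hypergraphs. \emph{Acta Math. Acad. Sci. Hungar.} 26, 1975.
\bibitem{ls} T. Lyons and D. Sullivan. Function theory, random paths and covering spaces. \emph{J. Differential Geom.} 19, 1984.
\bibitem{mv} O. Martio and J. V\"ais\"al\"a. Elliptic equations and maps of bounded length distortion. \emph{Math. Ann.} 282, 1988.
\bibitem{mathieu} E. Mathieu, C. Le Lan, C. J. Maddison, R. Tomioka, and Y. W. Teh. Continuous hierarchical representations with Poincar\'e variational auto-encoders. \emph{NeurIPS}, 2019.
\bibitem{montesinos} J. M. Montesinos. Surgery on links and double branched covers of $S^3$. In \emph{Knots, Groups, and 3-Manifolds}, Ann. of Math. Studies 84, 1975.
\bibitem{pw} P. Pankka and J.-M. Wu. Deformation and quasiregular extension of cubical Alexander maps. arXiv:1904.09095.
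\bibitem{pinkus} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica} 8, 1999.
\bibitem{prywes} E. Prywes. A bound on the cohomology of quasiregularly elliptic manifolds. \emph{Ann. of Math.} 189, 2019.
\bibitem{source} M. Puthawala, M. Lassas, I. Dokmani\'c, P. Pankka, and M. V. de Hoop. Deep invertible approximation of topologically rich maps between manifolds. arXiv:2210.00577.
\bibitem{rs} C. P. Rourke and B. J. Sanderson. \emph{Introduction to Piecewise-Linear Topology}. Springer, 1972.
\bibitem{seymour} P. D. Seymour. On odd cuts and plane multicommodity flows. \emph{Proc. London Math. Soc.} 42, 1981.
\bibitem{stallings} J. R. Stallings. Topology of finite graphs. \emph{Invent. Math.} 71, 1983.
\bibitem{whyte} K. Whyte. Amenability, bilipschitz equivalence, and the von Neumann conjecture. \emph{Duke Math. J.} 99, 1999.
\end{thebibliography}

\appendix

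\section{Definition of Terms}\label{app:terms}

In a proof, \emph{bounded} means bounded in terms of the parameters allowed in the statement.

Two chambers are \emph{adjacent} if they share a facet. This defines the \emph{dual graph} $N^*$ of a colored manifold $N$, and paths in $N^*$ are called \emph{galleries}. A facet, and the dual edge, has color $i$ if it omits the vertex color $i$. We write $\sigma s_i$ for the chamber adjacent to $\sigma$ across its facet of color $i$, if that facet is not in $\partial N$. When there is no boundary, this gives a right action on the chambers of the group
\[
W=\langle s_0,\dots,s_n\mid s_0^2=\dots=s_n^2=1\rangle ,
\]
whose Cayley graph is a tree. A colored map \emph{folds} at a facet if it sends the two chambers there to the same chamber. This happens exactly when it preserves the orientation of one of them and reverses that of the other. A positive colored map therefore has no folds, and satisfies $f(\sigma s_i)=f(\sigma)s_i$.

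In a multigraph, loops and pairs of parallel edges count as cycles, and cycles ignore the directions of edges. For a set $X$ of vertices, $\delta(X)$ is the set of edges with exactly one end in $X$.

We use the following known results.

\paragraph{Triangulation \cite{bowditch}.} An $n$-manifold of bounded geometry has a smooth triangulation that is bilipschitz, with a constant depending only on $n$, when all simplices are made regular with unit edges. The complex is a PL manifold. By volume comparison, its degree is bounded in terms of $n$.

\paragraph{The local lemma (\cite{el}; see \cite[Lemma 13]{kun}).} Consider countably many independent random variables with finite ranges, and events $B$ that each depend on finitely many of them. Suppose there are $w_B\in(0,1)$ with $\Pr(B)\le w_B\prod_{B'}(1-w_{B'})$, where $B'$ ranges over the other events that share a variable with $B$. Then some assignment of the variables avoids all the events.

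\paragraph{Packing odd cuts (\cite{lovasz}; see also \cite{ej,seymour}).} Let $O$ be a set of vertices of even size in a finite connected multigraph. Let $t$ be the least size of an edge set whose vertices of odd degree are exactly $O$. Then there is a list of $2t$ vertex sets $X$, with repetitions allowed, such that each $|X\cap O|$ is odd and each edge belongs to $\delta(X)$ for at most two members of the list.

\paragraph{PL topology \cite[Chapters 1, 3 and 6]{rs}.} A PL homeomorphism between the boundaries of two PL balls extends over the balls. Removing the interior of a PL $n$-ball from a PL $n$-sphere leaves a ball, and removing it from the interior of a PL $n$-ball leaves $S^{n-1}\times[0,1]$. A regular neighborhood of a collapsible polyhedron in a PL manifold is a ball. A $2$-handle cancels a $1$-handle if its attaching circle meets the belt sphere transversally in a single point.

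\section{Proofs}

\subsection{Helper Lemmas}

Two lemmas prepare the proof of Theorem \ref{thm:graph}. The first chooses the maps $\phi_i$.

\begin{lemma}[Sparse Arcs]\label{lem:arcs}
Let $G$, $k$ and $R$ be as in Theorem \ref{thm:graph}. There are injections $\phi_1,\dots,\phi_k\colon V\to V$, with disjoint images and displacement at most $R$, that have the following property. If we add to $G$ an arc from $x$ to $\phi_i(x)$ for every $x$ and $i$, then every cycle of the resulting multigraph contains at least as many edges of $G$ as arcs.
\end{lemma}

\begin{proof}
Put $m=k(54\Delta)^2$. The $R$-neighborhood of a finite set $A$ has at least $(1+\eta)^R|A|\ge km|A|$ vertices. By Hall's marriage theorem for locally finite graphs, there are pairwise disjoint sets $A_{x,i}$ of size $m$, for $x\in V$ and $1\le i\le k$, with $A_{x,i}$ in the $R$-ball around $x$. Choose the values $\phi_i(x)\in A_{x,i}$ uniformly and independently. Every outcome gives injections with disjoint images and displacement at most $R$.

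Call $x\to y$ a \emph{candidate arc} if $y\in A_{x,i}$ for some $i$. Each vertex has $km$ outgoing candidate arcs and at most one incoming one. A \emph{bad cycle of order $r$} is a cycle made of $r\ge1$ candidate arcs, belonging to distinct variables $\phi_i(x)$, and fewer than $r$ edges of $G$. The event that all its arcs are chosen has probability $m^{-r}$. Give this event the weight $(2/m)^r$.

We count the bad cycles of order $r$ through a vertex $x$. Traverse such a cycle from $x$, in a direction in which at most $r/2$ arcs are followed forwards. Each step is an edge of $G$, a forward arc or a backward arc, and there are fewer than $2r$ steps. So there are at most $9^r$ patterns of steps. The three kinds of step offer at most $\Delta$, $km$ and $1$ choices. The number of cycles is thus at most $(9\Delta\sqrt{km})^r$, and the total weight of all bad cycles through $x$ is at most
\[
\sum_{r\ge1}\Bigl(18\Delta\sqrt{k/m}\Bigr)^r=\sum_{r\ge1}3^{-r}=\tfrac12 .
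\]
A bad cycle that shares a variable with a given one of order $r$ passes through the tail of one of its $r$ arcs. The product in the local lemma is therefore at least $2^{-r}$. Since $m^{-r}=(2/m)^r2^{-r}$, some outcome contains no bad cycle.
\end{proof}

The second lemma is a standard consequence of the packing theorem for odd cuts. We include the derivation.

\begin{lemma}[Nested Cuts]\label{lem:cuts}
Let $H$ be a finite connected multigraph with a base vertex $o$. Let $F$ be a set of edges that contains at most half of the edges of each cycle. Then there are vertex sets $X_e\not\ni o$, for $e\in F$, any two of them nested or disjoint, such that $\delta(X_e)\cap F=\{e\}$ and every edge of $H$ lies in at most two of the cuts $\delta(X_e)$.
\end{lemma}

\begin{proof}
Let $O$ be the set of vertices of odd degree in $F$. If another edge set $J$ has the same vertices of odd degree, then the symmetric difference of $J$ and $F$ is a union of edge-disjoint cycles, so $|J|\ge|F|$. The packing theorem gives a list of $2|F|$ sets $X$ that are \emph{odd}, meaning that $|X\cap O|$ is odd, and whose cuts use each edge at most twice. Taking complements, we may assume that none contains $o$.

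Among such lists choose one that minimizes $\sum_X|X|\,|V(H)\setminus X|$. Suppose two members $X,X'$ are neither nested nor disjoint. Then either $X\cap X'$ and $X\cup X'$ are both odd, or $X\setminus X'$ and $X'\setminus X$ are both odd. Replace $X,X'$ by that pair. No pair of vertices is now separated more often than before. Some pair is separated less often, because $X$ and $X'$ divide $V(H)$ into four nonempty parts. This contradicts minimality, so any two members are nested or disjoint.

The cut of an odd set contains an odd number of edges of $F$. There are $2|F|$ cuts, and each edge of $F$ is used at most twice. Hence each cut contains exactly one edge of $F$, and each $e\in F$ lies in exactly two cuts. Let $X_e$ be either of the corresponding sets.
\end{proof}

\subsection{Proof of Theorem \ref{thm:graph}}\label{app:graph}

\begin{proof}
Take the maps $\phi_i$ from Lemma \ref{lem:arcs}, and fix $o\in V$. Let $H$ consist of a ball of $G$ around $o$ together with the set $F$ of all arcs that have both ends in this ball. Lemma \ref{lem:cuts} gives sets $X_e$. For an arc $e$ from $x$ to $\phi_i(x)$, put $g_e=a_i$ if $e$ points into $X_e$, and $g_e=a_i^{-1}$ if it points out of $X_e$.

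The sets $X_e$ are distinct, and those containing a vertex $x$ form a chain $X_{e_1}\supsetneq\dots\supsetneq X_{e_r}$. Define
\[
c(x)=g_{e_1}\cdots g_{e_r}.
\]
Then $c(o)=1$. For two vertices $x$ and $y$, the sets that contain both form a common initial segment of their chains. The other members of the two chains are exactly the sets that separate $x$ from $y$.

The ends of an edge of $G$ are separated by at most two sets, so their values are at distance at most $2$. The ends of an arc $e$ are separated only by $X_e$. So the value at the end inside $X_e$ is the value at the other end multiplied on the right by $g_e$. In both cases this says $c(\phi_i(x))=c(x)a_i$.

Now let the radius of the ball tend to infinity. Since $c(x)$ has length at most $2d_G(o,x)$, a subsequence of these maps is eventually constant at every vertex. Its limit has the required properties.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tree}}\label{app:tree}

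\begin{proof}
Let $K'$ be the barycentric subdivision. For a vertex $x$ of $K$, let $B_x$ be its closed star in $K$, regarded as a subcomplex of $K'$. This is a PL ball with a bounded number of chambers. Each chamber $\tau$ of $K'$ contains exactly one vertex $x(\tau)$ of $K$. The barycentric coordinate of that vertex is positive on $\tau$, so $\tau\subset\inte B_{x(\tau)}$. Hence the \emph{shell} $B_{x(\tau)}\setminus\inte\tau$ is homeomorphic to $S^{n-1}\times[0,1]$.

Form a complex $P^x$ from $B_x$ by replacing every chamber $\tau\subset B_x$ with a copy of its shell, attached along $\partial\tau$. Up to PL homeomorphism, this removes one small ball from the interior of each chamber. So $P^x$ is a sphere with holes. Its boundary consists of the \emph{entrance} $\partial B_x$ and, for each $\tau$, an \emph{exit} that is a copy of $\partial B_{x(\tau)}$.

The inclusions of the shells define a colored map $P^x\to K'$. It has no folds inside a shell. At the facet between two chambers $\tau_1,\tau_2\subset B_x$, the shell of $\tau_1$ contributes a copy of $\tau_2$, and the shell of $\tau_2$ contributes a copy of $\tau_1$. So there is no fold there either. For the same reason, the chamber at a facet of the entrance is mapped \emph{outside} $B_x$. The chamber at a facet of an exit is mapped \emph{inside} $B_{x(\tau)}$.

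Fix a vertex $x_0$. As the first piece, take a copy of $B_{x_0}$ glued to the entrance of $P^{x_0}$. To each exit $\partial B_x$ attach a new copy of $P^x$ along its entrance, and continue indefinitely. The result is a PL manifold $Y$ with a colored map $Y\to K'$ that has no folds. We can therefore orient $Y$ so that this map is positive. Every piece has a bounded number of chambers and at least two exits, so $Y$ is a tree of spheres of bounded size.
\end{proof}

\subsection{Proof of Lemma \ref{lem:open}}\label{app:open}

\begin{proof}
Let $V$ be the vertex set of $Z$, with graph distance $d$. Apply Theorem \ref{thm:graph} to the $1$-skeleton, the group $W$, and the list
\[
(a_1,\dots,a_{n+3})=(s_0,\dots,s_n,1,1).
\]
We obtain $c\colon V\to W$ and injections $\phi_i$ of bounded displacement.

\medskip\noindent(1) \emph{A colored map.} Let $Z''$ be the second barycentric subdivision of $Z$, with graph distance $d''$. Barycentric subdivision doubles the graph distance between old vertices, so $d''=4d$ on $V$. Give every neighbor in $Z''$ of a vertex $x\in V$ the value $c(x)$. Since $4d-2\ge2d$ for $d\ge1$, the extended map is $1$-Lipschitz for $d''$.

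We extend $c$ to the remaining vertices one at a time. For a new vertex $z$, consider the balls in $W$ of radius $d''(z,y)$ around $c(y)$, where $c(y)$ is already defined. They are finite subtrees of the Cayley tree and intersect pairwise, so they have a common vertex. We take it as $c(z)$. Thus $c$ is $1$-Lipschitz on all vertices of $Z''$.

Fix a chamber $\tau_0$ of $Y$. For a vertex $z$ of $Z''$, let $g(z)$ be the vertex of the chamber $\tau_0c(z)$ that has the color of $z$. On the vertices of a chamber $\sigma$, the values of $c$ are pairwise at distance at most $1$, so they lie in a set $\{b,bs_j\}$. The chambers $\tau_0b$ and $\tau_0bs_j$ differ only in the vertex of color $j$. Hence $g$ sends the vertices of $\sigma$ to those of $\tau_0c(z_j)$, where $z_j$ is the vertex of $\sigma$ of color $j$. So $g\colon Z''\to Y$ is a colored map.

Call a chamber \emph{reversed} if $g$ reverses its orientation. All chambers at a vertex $x\in V$ are sent to $\tau_0c(x)$, and two of them are adjacent. Therefore
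\begin{equation}\label{eq:reversed}
\text{each $x\in V$ lies in a reversed chamber whose image is $\tau_0c(x)$.}
\end{equation}

\medskip\noindent(2) \emph{Replacing reversed chambers.} Let $Q_v$ be the union of $P_v$ and all pieces adjacent to it. It is a sphere with holes, has a bounded number of chambers, and contains $P_v$ in its interior. Replace each reversed chamber $\sigma$, where $g(\sigma)\subset P_v$, by a copy of $Q_v\setminus\inte g(\sigma)$, attached by $g|_{\partial\sigma}$. Call the result $N$. Define $f\colon N\to Y$ to be $g$ on the remaining chambers of $Z''$ and the inclusion on each inserted copy.

Because $\sigma$ was reversed, the orientation that the copy inherits from $Y$ induces the same orientation on $\partial\sigma$ as $\sigma$ did. So $N$ is oriented and $f$ is positive. The copy contributes one hole of type $(w,u)$ for each path $v,w,u$ of distinct vertices in the tree. This hole is disjoint from $\partial\sigma$, so all chambers that meet it lie in the copy of $P_w$. Thus $f$ is a perforated cover, and $N$ has bounded degree.

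After its holes are coned off, each inserted copy is a PL ball with boundary $\partial\sigma$. The identity of $\partial\sigma$ extends to a PL homeomorphism from $\sigma$ onto this ball. The possible balls fall into finitely many isomorphism types, from a list that depends only on $n$ and $D$. Fixing one extension for each type gives an orientation preserving PL homeomorphism $Z\to\widehat N$ with bounded bilipschitz constant.

\medskip\noindent(3) \emph{Pairing the holes.} Let $\Sigma$ be a hole of type $(w,u)$, created at the reversed chamber $\sigma$. Choose a vertex $x(\Sigma)$ of the chamber of $Z$ that contains $\sigma$. There is a bounded $r_0$ such that each vertex is chosen by at most $2^{r_0}$ holes.

The tree has no leaves, so $u$ has a neighbor $v'\ne w$. Every inserted copy of $Q_{v'}$ contains a hole of type $(u,w)$. The chamber $\tau_0c(x(\Sigma))$ is at bounded gallery distance from $g(\sigma)$, and $P_{v'}$ is three pieces away from the piece containing $g(\sigma)$. So there is a $b(\Sigma)\in W$, of length at most a bounded number $r_1$, with
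\[
\tau_0\,c(x(\Sigma))\,b(\Sigma)\subset P_{v'} .
\]
Put $r=r_1+r_0$, and choose indices $i_1,\dots,i_r$ for $\Sigma$ as follows. The first $r_1$ of them spell $b(\Sigma)$ in the letters $a_i$. The last $r_0$ are taken from the two indices with $a_i=1$, in such a way that different holes with the same $x(\Sigma)$ get different sequences. Define
\[
y(\Sigma)=\phi_{i_r}\circ\dots\circ\phi_{i_1}(x(\Sigma)).
\]
The $\phi_i$ are injective with disjoint images, so $y(\Sigma)$ determines the sequence and $x(\Sigma)$. Hence $\Sigma\mapsto y(\Sigma)$ is injective.

We have $c(y(\Sigma))=c(x(\Sigma))b(\Sigma)$. By \eqref{eq:reversed}, some reversed chamber at $y(\Sigma)$ is mapped into $P_{v'}$. Its replacement contains a hole $\psi(\Sigma)$ of type $(u,w)$. No chamber of $Z''$ contains two vertices of $V$, so $\psi$ is injective.

The distance from $x(\Sigma)$ to $y(\Sigma)$ is bounded. A gallery in $Z''$ gives a gallery in $N$ that is longer by at most a bounded factor, since each inserted copy has a connected dual graph of bounded size. So the chambers meeting $\Sigma\cup\psi(\Sigma)$ are at bounded gallery distance from each other.

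For each edge $wu$ of the tree, $\psi$ injects the holes of type $(w,u)$ into those of type $(u,w)$, and conversely. The Schr\"oder--Bernstein construction gives a bijection between these two sets in which every pair has the form $\{\Sigma,\psi(\Sigma)\}$. This is the required pairing.
\end{proof}

\subsection{Proof of Lemma \ref{lem:close}}\label{app:close}

We first need a lemma about a perforated cover $f\colon N\to Y$. A \emph{walk} is a sequence of chambers of $N$ in which each step is one of two kinds. A \emph{crossing} goes from $\sigma$ to $\sigma s_i$. A \emph{turn} goes from $\sigma$ to a different chamber $\sigma'$ with $f(\sigma')=f(\sigma)$, where the two chambers share an $(n-2)$-face that is not contained in $\partial N$. The \emph{word} of a walk is the product in $W$ of the letters $s_i$ of its crossings. A walk from $\sigma$ to $\sigma'$ with word $b$ satisfies $f(\sigma')=f(\sigma)b$.

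\begin{lemma}[Walks with Short Words]\label{lem:walks}
Let $n\ge3$, and let the degree of $N$ and the size of $Y$ be at most $D$. Suppose $\sigma$ and $\sigma'$ are at gallery distance at most $\ell$ and $f(\sigma')=f(\sigma)s_i$. Then there is a walk from $\sigma$ to $\sigma'$ with word $s_i$, whose length is bounded in terms of $n$, $D$ and $\ell$.
\end{lemma}

\begin{proof}
Write $\alpha\approx\alpha'$ if the chambers $\alpha$ and $\alpha'$ are joined by a walk with trivial word. This is an equivalence relation. If $\alpha\approx\alpha'$, then $\alpha s_j\approx\alpha's_j$ whenever both are defined. Let $\mathcal Q$ be the graph of equivalence classes, with an edge of color $j$ between $[\alpha]$ and $[\alpha s_j]$. It is connected, and has at most one edge of each color at each vertex. The map $f$ induces a color preserving graph map $\mathcal Q\to Y^*$.

Let $\xi\not\subset\partial N$ be an $(n-2)$-face of a chamber $\alpha$. The cycle of chambers around $f(\xi)$, starting at $f(\alpha)$, lifts to a gallery around $\xi$. This gallery ends at $\alpha$ or differs from it by a turn. Hence
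\begin{equation}\label{eq:closed}
\text{the cycle around $f(\xi)$ lifts to a closed path in $\mathcal Q$ at $[\alpha]$.}
\end{equation}

Consider a piece $P_v$. A face of $N$ over a face of $P_v$ that is not contained in $\partial P_v$ is not contained in $\partial N$. So the part of $\mathcal Q$ over the dual graph $P_v^*$ is a covering of $P_v^*$. By \eqref{eq:closed}, all lifts of the cycles around interior $(n-2)$-faces are closed. These cycles normally generate $\pi_1(P_v^*)$, because $P_v$ is simply connected for $n\ge3$. So each component of the covering maps isomorphically onto $P_v^*$. We call these components \emph{sheets}.

Suppose a sheet over $P_v$ and a sheet over $P_w$ are joined by an edge over a facet $\theta$ of their neck. This edge comes from a facet $\tilde\theta$ of $N$ whose two chambers are mapped into different pieces. By Definition \ref{def:perf}, $\tilde\theta$ is disjoint from $\partial N$. Let $\theta'$ be another facet of the neck that shares an $(n-2)$-face with $\theta$. The cycle around that face crosses the neck exactly at $\theta$ and $\theta'$. Applying \eqref{eq:closed} to the corresponding face of $\tilde\theta$ shows that the same two sheets are joined over $\theta'$. The neck is connected, so they are joined over all its facets. Consequently the first sheet is joined to no other sheet over $P_w$.

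The adjacency graph of the sheets is connected, and we have shown that it maps locally injectively to the tree of pieces. It is therefore isomorphic to a subtree. So $\mathcal Q$ is isomorphic to an induced subgraph of $Y^*$. In particular, $[\sigma]$ and $[\sigma']$ are joined by an edge of color $i$. This means that $\sigma\approx\alpha$ and $\alpha s_i\approx\sigma'$ for some $\alpha$, which gives the walk.

It remains to bound its length. Suppose that, for fixed $n$, $D$ and $\ell$, there were a sequence of examples in which the shortest such walk had length tending to infinity. For each $r$, there are only finitely many possibilities for the $r$-neighborhoods of $\sigma$ in $N$ and of $f(\sigma)$ in $Y$, together with their colors, orientations, division into pieces, the map $f$ and the position of $\sigma'$. Along a diagonal subsequence these data stabilize for every $r$. Their union is again a perforated cover of a tree of spheres. Indeed, it is connected, pieces and holes have bounded size, and any failure of the definitions would be visible at a finite radius. We have shown that the limit contains a walk with word $s_i$ from $\sigma$ to $\sigma'$. This finite walk occurs in all late terms of the subsequence, which is a contradiction.
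\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:close}]
We glue the holes in pairs, and find through each resulting handle a loop that is mapped onto a tree. We then cut along a ribbon around this loop and glue each side of the cut to itself. The last step makes the constants uniform.

\medskip\noindent(1) \emph{Gluing the holes.} For each pair $j$, identify its two holes through their isomorphisms with the common neck. This gives a PL manifold $N'$ without boundary, containing disjoint spheres $S_j$. It is tiled by the chambers of $N$, each of which remains embedded because colors are preserved. The types in a pair are opposite, so $f$ descends to a map $f'\colon N'\to Y$ without folds. Thus $N'$ is oriented and $f'$ is positive. The map $f'$ is a covering over the complement of the $(n-2)$-skeleton. Near an interior point of an $(n-2)$-face, it is the product of a planar winding map and an identity.

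\medskip\noindent(2) \emph{Closed walks and trees.} Fix $j$. Apply Lemma \ref{lem:walks} to the two chambers at a facet of $S_j$, and close the walk by crossing that facet. This gives a closed walk with trivial word that crosses $S_j$ once, and whose other steps are crossings and turns in $N$. Let $\omega_j$ be a shortest closed walk with these properties. Its length is bounded.

Represent $\omega_j$ by a circle $C_j$, with a vertex for each position in the walk and an edge for each step. The word is trivial in $W$, so it can be reduced to the empty word by deleting adjacent equal letters. This matches the crossings in pairs of equal color, with no two pairs interlaced. Glue each matched pair of edges with opposite directions, and fold each turn edge in half. The quotient is a finite tree $A_j$, and the quotient map $t_j\colon C_j\to A_j$ is the tour around a planar drawing of this tree. In particular, the mapping cylinder of $t_j$ is a disk.

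Call the images of the vertices of $C_j$ \emph{nodes}, and the midpoints of the turn edges \emph{tips}. Two vertices over the same node divide $\omega_j$ into two walks with trivial words. So all chambers over a node $a$ have the same image $\tau_a$ in $Y$. These chambers are pairwise distinct. Otherwise both of the two walks would be closed, and one of them would contradict the minimality of $\omega_j$.

Moreover, no node is a leaf of $A_j$. A node that is a leaf would come from two consecutive matched crossings $\sigma,\sigma s_i,\sigma$. Then either $\sigma$ would occur twice over one node, or these two steps would form the whole walk, which would cross $S_j$ an even number of times.

\medskip\noindent(3) \emph{Disjoint embedded loops.} We define a map $\iota_j\colon A_j\to Y$. Send each node $a$ into the interior of $\tau_a$. Send the midpoint of each crossing edge into the interior of the corresponding facet, and each tip into the interior of the image of the $(n-2)$-face of its turn. Join these \emph{marked points} by straight segments in the chambers $\tau_a$. Following the chambers of $\omega_j$, the map $\iota_j\circ t_j$ lifts to a loop $\gamma_j\colon C_j\to N'$. This loop crosses $S_j$ transversally once, and otherwise avoids all the spheres.

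We choose the positions from a finite list. Say that two marked points \emph{conflict} if they belong to the same tree, or to trees whose walks visit chambers that intersect in $N'$. The walks have bounded length and each passes through its own sphere, so each marked point has a bounded number of conflicts. We can therefore number the marked points by $1,\dots,q$, with $q$ bounded, so that conflicting points have different numbers.

In the standard colored $n$-simplex, choose $q$ numbered points in the interior of every face of dimension $n$, $n-1$ or $n-2$. Since $n\ge3$, we can choose them so that the segments from the interior points to the boundary points meet only at common endpoints. Transport these points to all chambers of $Y$ and $N'$ by means of the colors, and place each marked point at the position with its number.

Each $\iota_j$ is now an embedding, and the loops $\gamma_j$ are pairwise disjoint. Each $\gamma_j$ is also embedded. Indeed, by (2), different passages over a node, or over a segment at a node, take place in different chambers. The two passages over a facet point lie in different facets, because $f'$ has no folds. A tip is passed only once.

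Fix a triangulation of the standard simplex in which all the chosen segments are subcomplexes. Transport it to $N'$ and $Y$, and subdivide barycentrically three times. The map $f'$ remains simplicial, and the metrics change by a bounded factor. Let $U_j$ be the simplicial neighborhood of $S_j\cup\gamma_j$. The $U_j$ are disjoint regular neighborhoods with boundedly many simplices.

Cut $U_j$ along $S_j$ and attach the two cones. The result $\widehat U_j\subset\widehat N$ is a regular neighborhood of two cones joined by an arc, so it is a ball. We have
\[
\partial\widehat U_j=\partial U_j,\qquad \widehat N\setminus\bigcup_j\widehat U_j=N'\setminus\bigcup_jU_j .
\]

\medskip\noindent(4) \emph{Surgery.} We claim that $f'|_{\partial U_j}$ extends to a positive PL map $\widehat U_j\to f'(U_j)$. We drop the index $j$ and identify $A$ with $\iota(A)$.

Put $J=[-2,2]^{n-2}$ and $I=[-1,1]^{n-2}$. A thin regular neighborhood of $A$ in $Y$ has the form $\mathbb D\times J$, where $\mathbb D$ is a $2$-disk, $A\subset\inte\mathbb D\times\{0\}$, and the original $(n-2)$-skeleton meets the neighborhood in $\{\text{tips}\}\times J$. To see this, note that a small ball around a tip has such a product structure. So does a small ball around a node, since any finite subset of $S^{n-1}$ can be moved into an equatorial circle. These balls are joined by tubes around the edges. Working outwards from a root, we can match the product structures at the two ends of each tube up to a reflection. The reflection is absorbed in the factor $J$ of the next ball. Since $A$ is a tree, there is no further condition.

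By (1), the preimage of this neighborhood is a product $\Theta\times J$ on which $f'=\beta\times\mathrm{id}$, where $\beta\colon\Theta\to\mathbb D$ is a branched covering of oriented surfaces. The loop $\gamma$ is a simple closed curve in $\Theta$, so it has an annular neighborhood $C\times[-2,2]$ there. Choosing everything thin enough, we obtain a tube
\[
C\times[-2,2]\times J\subset\inte U\qquad\text{with}\qquad f'(z,0,w)=(t(z),w).
\]

Cut this tube open along the ribbon $C\times\{0\}\times I$. The cube $[-2,2]\times J$, cut open along $\{0\}\times I$, is PL homeomorphic to $S^{n-2}\times[0,1]$. Here $S^{n-2}\times\{0\}$ consists of two copies of $I$ joined along $\partial I$. For $w$ in this sphere, let $\bar w\in I$ be the corresponding point. The cut tube is $C\times S^{n-2}\times[0,1]$, and on its new boundary the map is
\[
(z,w,0)\longmapsto(t(z),\bar w).
\]
Now identify $(z,w,0)$ with $(z',w,0)$ whenever $t(z)=t(z')$. The map descends to the quotient. It is still positive, since we have only changed how the $n$-simplices of a subdivision are glued together.

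The quotient of the cut tube is the product of $S^{n-2}$ with the mapping cylinder of $t$, which is a disk bounded by $C$. So we have replaced $S^1\times D^{n-1}$ by $D^2\times S^{n-2}$. The resulting manifold $U^\sharp$ is obtained from $U$ by a surgery along $\gamma$.

The manifold $U$ is itself obtained from the ball $\widehat U$ by the surgery that corresponds to a $1$-handle with belt sphere $S$. The surgery along $\gamma$ corresponds to a $2$-handle whose attaching circle meets $S$ transversally in one point. The two handles cancel, whatever the framing. So $U^\sharp$ is a PL ball with boundary $\partial\widehat U$. Extend the identity of this boundary to a PL homeomorphism $\widehat U\to U^\sharp$. It preserves orientation, and composing it with the map on $U^\sharp$ proves the claim.

\medskip\noindent(5) \emph{Uniform constants.} The claim in (4) concerns only three objects: the oriented triangulated ball $\widehat U_j$, the complex $f'(U_j)$ with its oriented chambers, and the simplicial map $\partial\widehat U_j\to f'(U_j)$. They have boundedly many simplices. So their isomorphism types belong to a finite list that depends only on $n$, $D$ and $\ell$. For each type in the list that admits a positive PL extension, fix one. Use these extensions on the balls $\widehat U_j$, and use $f$ elsewhere. The result is a positive PL map $\widehat N\to Y$ whose affine pieces have bounded bilipschitz constants.
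\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Suppose $h(\cZ)\ge h_0>0$, and let $\cM$ be oriented and of bounded geometry. Take bilipschitz triangulations $Z$ of $\cZ$ and $K$ of $\cM$, as in Appendix \ref{app:terms}.

For a finite set $A$ of vertices of $Z$, let $u$ be the piecewise linear function that equals $1$ on $A$ and $0$ at all other vertices. The coarea formula gives $h_0\int u\le\int|du|$. The integral of $u$ is at least a constant times $|A|$. The derivative $du$ is bounded, and it vanishes except on chambers that contain a neighbor of $A$ outside $A$. So the $1$-skeleton of $Z$ has expansion $\eta\ge\kappa h_0$, where $\kappa>0$ depends only on $n$.

Lemmas \ref{lem:tree}, \ref{lem:open} and \ref{lem:close} now give maps
\[
\cZ\longrightarrow Z\longrightarrow\widehat N\longrightarrow Y\longrightarrow K\longrightarrow\cM .
\]
Each is an orientation preserving bilipschitz homeomorphism, or a positive PL map with uniformly bilipschitz affine pieces. All constants depend only on $n$ and $h_0$. Under these maps, preimages of null sets are null, so the chain rule holds almost everywhere. The composition is therefore $L$-BLD with $L=L(n,h_0)$, and it is onto by \eqref{eq:lift}. This proves that (b) implies (c). Clearly (c) implies (a) and (d).

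For the converse, use upper half space coordinates $(x,t)$ on $\Hy^n$. With the appropriate sign, the form $\alpha=\pm(n-1)^{-1}t^{1-n}dx_1\wedge\dots\wedge dx_{n-1}$ is a primitive of the volume form, and its norm is $1/(n-1)$. Let $\Omega\subset\cZ$ be relatively compact and open, with smooth boundary. If $f$ is an $L$-BLD map from a neighborhood of $\overline\Omega$ into $\Hy^n$, then Stokes' theorem, applied to mollifications of $f$, gives
\begin{equation}\label{eq:stokes}
L^{-n}\vol(\Omega)\le\int_\Omega f^*d\alpha\le\frac{L^{n-1}}{n-1}\area(\partial\Omega).
\end{equation}
Under (d), this applies to every $\Omega$.

Under (a), choose a closed oriented hyperbolic $n$-manifold whose injectivity radius exceeds $L\diam\Omega+1$. Such manifolds exist by \cite{borel} and the residual finiteness of finitely generated linear groups. An $L$-BLD map onto this manifold sends a neighborhood of $\overline\Omega$ into a ball that is isometric to a ball of $\Hy^n$. So \eqref{eq:stokes} applies again. In both cases $h(\cZ)\ge(n-1)L^{1-2n}$.
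\end{proof}

\subsection{Proof of Corollary \ref{cor:whyte}}\label{app:whyte}

\begin{proof}
Suppose the graph has positive expansion. Apply Theorem \ref{thm:graph} to $F_2$, with its two generators and their inverses as the $a_i$. For a generator $a$ and any $b\in F_2$, we get injections $c^{-1}(b)\to c^{-1}(ba)$ and $c^{-1}(ba)\to c^{-1}(b)$ of displacement at most $R$. The Schr\"oder--Bernstein construction gives a bijection $c^{-1}(b)\to c^{-1}(ba)$ of displacement at most $R$. As $b$ varies, these bijections form a permutation of $V$. The two permutations define the action.

Conversely, an action with an equivariant map to $F_2$ is free. A finite subset of $F_2$ at least doubles when its neighbors are added. Applying this in each orbit shows that, for a fixed $r$, the $r$-neighborhood of every finite set $A$ has at least $2|A|$ vertices. Since degrees are bounded, the graph has positive expansion.

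Finally, the orbit maps $b\mapsto x\cdot(c(x)^{-1}b)$ are uniformly Lipschitz right inverses of $c$. So they are uniformly bilipschitz, and composing them with $c$ gives the retractions.
\end{proof}

\subsection{Proof of Corollary \ref{cor:targets}}\label{app:targets}

\begin{proof}
If $h(\cZ)>0$, then Theorem \ref{thm:main} gives a BLD map $\cZ\to\cM$. If $h(\cM)>0$, it gives a BLD map $\cM\to\Hy^n$, so any BLD map $\cZ\to\cM$ yields condition (d) for $\cZ$. This proves the first statement.

The universal cover of a closed manifold has positive Cheeger constant exactly when the fundamental group is non-amenable \cite{brooks}. A BLD map from a simply connected manifold lifts to the universal cover. So the second statement follows from Theorem \ref{thm:main} and the first.

For the third, compose a BLD map $\cZ\to\Hy^n$ with the conformal identification of $\Hy^n$ with the unit ball. The composition $f$ is bounded, nonconstant and locally Lipschitz, and it satisfies $\|df\|^n\le L^{2n}\det df$ almost everywhere. So it is quasiregular.
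\end{proof}

\subsection{Proof of Corollary \ref{cor:network}}\label{app:network}

\begin{proof}
Theorem \ref{thm:main} gives an $L_0$-BLD map $f\colon\Hy^n\to\cM$ with $L_0=L_0(n)$. Put $L=2L_0$, and assume $\epsilon<1$. Let $X_0$ be the closed $(L_0\diam\cM)$-neighborhood of $X$, and let $X_1$ be the closed $1$-neighborhood of $X_0$.

Mollify $f$ as a map $\R^n\to\R^m$, and approximate the mollifications in $C^1(X_1)$ by $\tanh$ networks \cite[Theorem 4.1]{pinkus}. We obtain networks $F_i$ of the form \eqref{eq:network} such that, on $X_1$, we have $F_i\to f$ uniformly, $dF_i\to df$ almost everywhere, and $\|dF_i\|\le L$. Hence $\bar F_i\to f$ uniformly and $d\bar F_i\to df$ almost everywhere. This gives the first two statements for large $i$.

Since $f$ is discrete and $X_0$ is compact, there are a $\rho>0$ and finitely many domains $U\subset X_1$ of diameter less than $\epsilon/2$ with the following property. Each $z\in X_0$ lies in one of them for which $f(z)$ has distance at least $\rho$ from $f(\partial U)$. The degree of $f|_U$ at $f(z)$ is positive. For large $i$, independent of $z$, the degree of $\bar F_i|_U$ at $f(z)$ is the same. So $f(z)\in\bar F_i(U)$.

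Given $x\in X$ and $y\in\cM$, use \eqref{eq:lift} to find $z\in X_0$ with $f(z)=y$ and $d(x,z)\le L_0\,d_{\cM}(f(x),y)$. There is then an $x'$ within $\epsilon/2$ of $z$ with $\bar F_i(x')=y$. The third statement follows once $L_0\,d_{\cM}(f,\bar F_i)\le\epsilon/2$ on $X$.
\end{proof}

\end{document}
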